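# A Sharp Computational Threshold for Outlier-Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many outliers a polynomial-time regression algorithm can tolerate when the examples are certifiably hypercontractive.

Klivans, Kothari and Meka handle certifiably $(C,4)$-hypercontractive examples with an $\eta<c/C^2$ fraction of outliers. Their algorithm outputs a truncated linear function. For such hypotheses the restriction on $\eta$ has no statistical justification: exhaustive search achieves excess error $O(\eta)$ under every distribution with bounded labels.

We show that the restriction is a computational barrier, and in Huber's contamination model we locate it up to an additive constant in $1/\eta$. Suppose the clean labels are $\pm1$ and are exactly a linear function of the examples. If $C^2<1/\eta-1$, arbitrarily small error is achievable in polynomial time. If $C^2\ge 1/\eta+8$, no polynomial-time algorithm beats the zero predictor by any constant, whatever kind of hypothesis it outputs. The lower bound assumes subexponential hardness of learning parity with noise, and it is unconditional for statistical query algorithms.

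For $k$ moments we locate the threshold up to a factor depending only on $k$, and we show that the optimal excess error below it is $\Theta(C\eta^{2-2/k})$. Our main tool uses random quadratic forms over finite fields to make a hard instance certifiably hypercontractive without knowing its solution.

## 1 Introduction

Efficient algorithms for learning from corrupted data usually need a bound on the moments of the clean distribution, and they tolerate a fraction of outliers that shrinks as the bound weakens. For least-squares regression, the first algorithm of this kind with no dependence on the condition number is due to Klivans, Kothari and Meka [KKM18]. Later work improved its error [ZJS20, BP21] and enlarged the class of distributions to which it is known to apply [DHPT24].

An impossibility result appears to explain why the tolerance must shrink: with no assumption on the distribution, no estimator can find a good *linear* function [KKM18, Section 6]. However, the algorithm of [KKM18] assumes bounded labels and outputs a *truncated* linear function, and the impossibility result does not apply to these. It therefore leaves open whether a better algorithm could tolerate, say, one percent of outliers for every constant value of the hypercontractivity parameter.

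In this paper we show that no such algorithm exists, under a standard cryptographic assumption. Almost exactly where the sum-of-squares argument of [KKM18] stops working, efficient prediction of any kind becomes impossible.

### 1.1 Outlier-Robust Regression

For a distribution $\mathcal D$ on $\mathbb R^d\times[-1,1]$ and a function $h$, let $\mathrm{err}_{\mathcal D}(h)=\mathbb E_{\mathcal D}(h(x)-y)^2$. Let $\mathrm{opt}(\mathcal D)$ be the least error of a linear function. The *excess error* of $h$ is $\mathrm{err}_{\mathcal D}(h)-\mathrm{opt}(\mathcal D)$. We call $\mathcal D$ *realizable* if $\mathrm{opt}(\mathcal D)=0$. A polynomial-time learner may output any $h$ that can be evaluated in polynomial time.

**Definition 1.1 (Outliers).** An *$\eta$-contamination* of $\mathcal D$ is a distribution $(1-\eta)\mathcal D+\eta\mathcal N$, where $\mathcal N$ is arbitrary. An *$\eta$-corrupted sample* is an i.i.d. sample from $\mathcal D$ in which an adversary has replaced at most an $\eta$ fraction of the points.

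The first model is Huber's and the second is that of [KKM18]. For $\eta'<\eta$, a large sample from an $\eta'$-contamination is, with high probability, an $\eta$-corrupted sample.

For polynomials $f,g$, write $f\preceq g$ if $g-f$ is a sum of squares.

**Definition 1.2 (Certifiable hypercontractivity).** Let $k\ge4$ be even. A distribution is *certifiably $(C,k)$-hypercontractive* if, as polynomials in $v$,
$$\mathbb E\langle x,v\rangle^k\preceq\big(C\,\mathbb E\langle x,v\rangle^2\big)^{k/2}.$$

In the problem of *learning parity with noise* (LPN), a secret $S\in\mathbb F_2^n$ is chosen uniformly. Each sample is $(A,(-1)^{\langle A,S\rangle}e)$, where $A\in\mathbb F_2^n$ is uniform and $e$ is an independent sign that equals $-1$ with probability $\rho$.

**LPN Assumption.** For some constant $\rho<1/2$, no algorithm running in time $2^{O(n^{3/4})}$ distinguishes LPN samples from uniformly labeled samples with advantage $1/2$ for infinitely many $n$.

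Distinguishing is polynomially equivalent to finding $S$ [BFKL93]. The algorithm of [BKW03] takes time $2^{O(n/\log n)}$, far more than the assumption requires.

### 1.2 Statement of Results

Our main result is a lower bound against arbitrary hypotheses. With $\pm1$ labels, the zero function has error $1$.

**Theorem 1.3.** Fix $\eta\in(0,1/4]$, $\epsilon>0$, an even $k\ge4$, and $C$ such that
$$\text{(a) }\ k=4\ \text{ and }\ C^2\ge \frac1\eta+8,\qquad\text{or}\qquad\text{(b) }\ C\eta^{1-2/k}\ge 2^{k/2+3}.$$
Consider the task of finding, with probability $2/3$, a hypothesis with $\mathrm{err}_{\mathcal D}(h)\le1-\epsilon$. The input is an $\eta$-contamination of a realizable, certifiably $(C,k)$-hypercontractive distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$.

1. Under the LPN Assumption, no $\mathrm{poly}(d)$-time learner solves this task.
2. Unconditionally, every statistical query learner that solves it makes $2^{\Omega(\log^{4/3}d)}$ queries or uses tolerance $2^{-\Omega(\log^{4/3}d)}$.

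Part 1 also holds for $\eta$-corrupted samples. In the hard instances, the target vector has $\pm1$ entries and the examples have polynomial bit complexity.

Case (a) is tight up to the additive constant. To see this, it suffices to track constants in the argument of [KKM18].

**Proposition 1.4.** Fix $C$ and $\eta$, and let $\mathcal D$ be realizable and certifiably $(C,4)$-hypercontractive. Error $\epsilon$ is achievable in time $\mathrm{poly}(d,1/\epsilon)$ from an $\eta$-contamination if $C^2<1/\eta-1$. It is achievable from $\eta$-corrupted samples if $C^2<1/(2\eta)$.

For example, with one percent contamination, the error of efficient learners is arbitrarily close to $0$ when $C^2<99$ and arbitrarily close to $1$ when $C^2\ge108$. With unlimited time, error $8\eta+\epsilon$ is achievable for every $C$ (Lemma 6.1).

For $\eta$-corrupted samples, hardness begins earlier, at $C^2\ge 3/(4\eta)+6$ (Proposition 4.2). So for small $\eta$ the two models have different computational thresholds. We do not close the gap between $1/2$ and $3/4$ in the second model.

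We also find the optimal error on the tractable side, with no assumption on the labels other than boundedness.

**Theorem 1.5.** Let $C\ge2$, $\eta\le1/4$ and $\beta=C\eta^{1-2/k}$. Consider certifiably $(C,k)$-hypercontractive distributions on $\mathbb R^d\times[-1,1]$, in either model of outliers. The best excess error achievable as the sample size grows is $\Theta(\eta\min\{1,\beta\})$. There is a universal $c>0$ such that, for $\beta\le c$ and fixed $k$, excess error $O(\beta\eta)+\epsilon$ is achievable with probability $1-\epsilon$ in time $\mathrm{poly}(d,1/\eta,1/\epsilon)$.

Together, the two theorems give the following optimal excess errors.

| | $\beta\le c$ | $\beta\ge2^{k/2+3}$ |
|---|---|---|
| Unlimited time | $\Theta(C\eta^{2-2/k})$ | $\Theta(\eta)$ |
| Polynomial time | $\Theta(C\eta^{2-2/k})$ | at least $1-\epsilon$ for every $\epsilon$, under LPN |

For arbitrary labels, the best previous rate was $\eta^{2-4/k}$ [ZJS20, BP21]. That rate is optimal for linear hypotheses, even with bounded labels (Remark 6.3). The rate $\eta^{2-2/k}$ was known when the noise is independent of the examples, or has negatively correlated moments with them [BP21].

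**Application to Learning Boolean Functions.** The reduction in [KKM18] from classification with nasty noise to regression applies to concepts with low-degree approximators. In Theorem 1.3 the concept is a halfspace that *equals* a degree-one polynomial on the support of $\mathcal D$. If a Boolean $h$ misclassifies with probability at most $1/2-\epsilon$, then $2\epsilon h$ has squared error at most $1-4\epsilon^2$. So beyond the threshold, even these concepts cannot be weakly learned in polynomial time.

### 1.3 Our Approach

**Part One: A hard instance with no moment bounds.** The parity of $\nu$ random bits agrees, with high probability, with a real polynomial of degree $O(\sqrt\nu)$. Following Daniely [Dan16], we use this to turn LPN samples into pairs $(x_0,y)$ such that $y=\langle x_0,\ell^*\rangle$ for nearly all pairs. The vectors $x_0$ are very sparse, and so they are far from hypercontractive.

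**Part Two: Masking.** Adding a large, well-behaved random vector $\zeta$ to $x_0$ repairs its moments. The label survives if $\zeta\perp\ell^*$. The reduction does not know $\ell^*$, but it may fail on an $\eta$ fraction of the examples, since these can be counted as outliers.

We therefore need one fixed distribution that is orthogonal to each of superpolynomially many candidate vectors with probability $1-\eta$. By Cauchy–Schwarz, each candidate is then a direction of kurtosis at least $1/\eta$. For a sharp threshold, no direction can be noticeably worse than this, and that fact must have a sum-of-squares proof.

**Part Three: Quadratic phases.** We take the mask to be the vector of signs of a random quadratic form on $\mathbb F_q^m$, where $q$ is a power of two and $m$ is odd. Its inner product with any other such vector is a Gauss sum, which vanishes with probability at least $1-1/q$. Its fourth moments are controlled by the self-dual codes of length four, and there are exactly $q+1$ of these. The match between $q$ and $q+1$ gives the sharp threshold. Finally, we arrange Part One so that $\ell^*$ is itself a quadratic phase.

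### 1.4 Related Work

For Gaussian examples and a small fraction of adversarial outliers, statistical query and low-degree lower bounds indicate that efficient algorithms need up to about $d^2$ samples [DKS19, ABCS26]. Those instances become easy with polynomially more samples. Hopkins and Li [HL19] give evidence that certifying moment bounds is hard in general. Our distributions have certificates, and they remain hard with any polynomial number of samples.

Hardness against arbitrary hypotheses at small noise rates is known for halfspaces under unrestricted distributions [Dan16, DKMR22, Tie23]. The interpolation and majority steps in Lemma 4.1 come from [Dan16]. The same interpolation underlies the non-rigidity of the Hadamard matrix [AW17]. The connection between moments of quadratic phases and self-dual codes is classical in the study of Clifford groups [NRS01, GNW21]. Our contribution is to use these phases as a mask, which puts the hard instance at the edge of the class that sum-of-squares algorithms handle.

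The algorithm for Theorem 1.5 combines the hypercontractivity filter of [ZJS20] with the convex surrogate behind GLMtron [KKKS11]. Filtering before fitting a robust loss appears in [PJL20]. Truncation is known to remove distributional assumptions in heavy-tailed regression [MVZ21].

## 2 Preliminaries and Notation

### 2.1 Notation

We write $[t]_M$ for the point of $[-M,M]$ nearest to $t$, and $\ell_M(x)=[\langle\ell,x\rangle]_M$. The relation $\preceq$ is preserved by linear substitutions, by multiplication by a sum of squares, and by expectations.

For the algorithms we use the numerical conventions of [KKM18]. Examples and the optimal linear function have polynomial bit complexity. Semidefinite programs are solved to exponentially small error, which we suppress.

### 2.2 Standard Facts

**Fact 2.1.**

1. Nonnegative quadratic forms and nonnegative forms in two variables are sums of squares.
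2. If $0\preceq f\preceq g$, then $f^r\preceq g^r$.
3. For a tensor $T$ of even order $k$, $\langle T,v^{\otimes k}\rangle\preceq\|T\|_F\|v\|^k$.

**Fact 2.2 ([Hau92]).** Let $\mathcal D$ be any distribution on $\mathbb R^d\times[-1,1]$. With probability $1-\epsilon$, a sample $X$ of size $\mathrm{poly}(d,1/\epsilon)$ satisfies $|\mathrm{err}_X(\ell_1)-\mathrm{err}_{\mathcal D}(\ell_1)|\le\epsilon$ for all $\ell\in\mathbb R^d$.

**Lemma 2.3.** Let $\mathcal D$ be certifiably $(C,k)$-hypercontractive, let $\gamma\in(0,1)$, and let $X$ be a sample of size at least $(2Cd/\gamma)^{O(k)}$. With probability $1-\gamma$, we can replace at most a $\gamma$ fraction of $X$ by $(0,0)$ so that the uniform distribution on the result $\bar X$ is certifiably $((1+\gamma)C,k)$-hypercontractive.

*Proof.* After restricting to the span of the support and changing basis, assume $\mathbb E xx^\top=I$. Then $\mathbb E\|x\|^4\le C^2d^2$. Put $\gamma'=\gamma/10$ and $R^2=C^2d^2/\gamma'$, and replace the points with $\|x\|>R$. This event has probability at most $\gamma'$ and contributes at most $\gamma'$ to $\mathbb E\|x\|^2$. Its contribution to $\mathbb E\langle x,v\rangle^k$ is a sum of squares.

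Take at least $R^{2k}/\gamma'^3$ samples. By Chebyshev's inequality, with probability $1-3\gamma'$, the replaced fraction and the moment tensors of $\bar X$ of orders $2$ and $k$ are all within $\gamma'$ of their expectations in Frobenius norm. Then
$$\mathbb E_{\bar X}\langle x,v\rangle^k\preceq(C^{k/2}+\gamma')\|v\|^k,\qquad \mathbb E_{\bar X}\langle x,v\rangle^2\succeq(1-2\gamma')\|v\|^2 .$$
The claim follows from Fact 2.1(2). ∎

## 3 Making an Instance Certifiably Hypercontractive

This section contains the core of the lower bound. We show that a regression instance whose target is a quadratic phase can be made certifiably hypercontractive by adding noise that does not depend on the target.

### 3.1 Random Quadratic Phases

Let $q$ be a power of two, $\mathbb F=\mathbb F_q$, and $\chi(a)=(-1)^{\mathrm{Tr}(a)}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Let $m\ge3$ be odd and $d=q^m$. A quadratic form $Q(u)=\sum_{a\le b}c_{ab}u_au_b$ on $\mathbb F^m$ defines the *quadratic phase*
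$$\psi_Q=(\chi(Q(u)))_{u\in\mathbb F^m}\in\{\pm1\}^d .$$
Let $z=\psi_R$, where $R$ has independent uniform coefficients.

**Lemma 3.1.** Fix a quadratic phase $\psi$, and let $\Pi$ be the orthogonal projection onto $\psi^\perp$.

1. $\theta:=\Pr[\langle z,\psi\rangle\ne0]\le1/q$.
2. $\mathbb E[zz^\top\mid\langle z,\psi\rangle=0]=\frac d{d-1}\Pi$.
3. For every $r\ge1$, $\mathbb E\langle z,v\rangle^{2r}\preceq L_r\|v\|^{2r}$, where $L_r=\prod_{i=1}^{r-1}(q^i+1)$.

*Proof.* Multiplying coordinatewise by $\psi$ preserves the law of $z$. So for (1) and (2) we may assume that $\psi$ is the all-ones vector.

(1) The bilinear form $R(u+u')+R(u)+R(u')$ is alternating, and it depends only on the coefficients $c_{ab}$ with $a<b$. Fix these coefficients. Since $m$ is odd, the radical of the form contains some $e\neq0$. Hence
$$R(u+te)=R(u)+t^2R(e)\quad\text{for all }u\in\mathbb F^m,\ t\in\mathbb F.$$
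Squaring permutes $\mathbb F$. So if $R(e)\ne0$, then $\chi\circ R$ sums to zero on every line parallel to $e$, and $\langle z,\psi\rangle=0$. Over the choice of the diagonal coefficients, $R(e)$ is uniform in $\mathbb F$.

(2) Let $\Gamma$ be the conditional second moment matrix. It has unit diagonal, and its rows sum to zero. The conditional law of $R$ is invariant under $GL_m(\mathbb F)$. Therefore the conditional mean of $z_u$ has a single value $a$ for all $u\neq0$, and $\Gamma_{uu'}$ has a single value $b$ for all linearly independent $u,u'$.

If $u\ne u'$ are linearly dependent, then $z_uz_{u'}=z_{u+u'}$, so $\Gamma_{uu'}=a$. The row indexed by $0$ and any other row now give
$$1+(d-1)a=0,\qquad 1+(q-1)a+(d-q)b=0.$$
Thus $a=b=-1/(d-1)$, as claimed.

(3) For $u_1,\dots,u_{2r}\in\mathbb F^m$, let $U$ be the $m\times2r$ matrix with these columns. Averaging over each $c_{ab}$ shows that $\mathbb E\prod_i z_{u_i}$ is $1$ if $UU^\top=0$, and is $0$ otherwise. Therefore
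$$\mathbb E\langle z,v\rangle^{2r}=\sum_{U:\,UU^\top=0}\ \prod_{i=1}^{2r}v_{u_i}.$$

Call a subspace $\mathcal C\subseteq\mathbb F^{2r}$ a *self-dual code* if $\mathcal C=\mathcal C^\perp$. In characteristic two, $c\cdot c=(c\cdot\mathbf 1)^2$. So self-orthogonal subspaces lie in $\mathbf 1^\perp$, and the dot product induces a nondegenerate alternating form on the $(2r-2)$-dimensional space $\mathbf 1^\perp/\mathbb F\mathbf 1$. Self-dual codes correspond to the maximal isotropic subspaces of this form, and there are $L_r$ of those. In particular, the rows of every $U$ in the sum lie in some self-dual code.

After permuting coordinates, a self-dual code $\mathcal C$ has a generator matrix $[I\mid G]$ with $GG^\top=I$. Since $G$ is invertible, there is a set $J$ of $r$ coordinates such that $\mathcal C$ projects bijectively both onto $J$ and onto its complement. Define
$$F_{\mathcal C,U}(v)=\frac12\prod_{i\in J}v_{u_i}^2+\frac12\prod_{i\notin J}v_{u_i}^2 .$$
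Then $F_{\mathcal C,U}\succeq0$ and $F_{\mathcal C,U}\succeq\prod_i v_{u_i}$. It follows that
$$\mathbb E\langle z,v\rangle^{2r}\preceq\sum_{\mathcal C}\ \sum_{U\text{ with rows in }\mathcal C}F_{\mathcal C,U}(v).$$
In the inner sum, each of $(u_i)_{i\in J}$ and $(u_i)_{i\notin J}$ runs over $(\mathbb F^m)^r$ exactly once. So the inner sum equals $\|v\|^{2r}$. ∎

### 3.2 A Large Mask Determines the Moments

**Lemma 3.2.** Let $k=2r\ge4$, $K\ge3$ and $\pi_0>0$. Suppose that $C^r>4^rK$, or that $k=4$ and $C^2>K$. The following holds for all $\lambda$ larger than a constant depending only on $k,K,C,\pi_0$.

Let $\psi\in\{\pm1\}^d$, and let $\Pi$ project onto $\psi^\perp$. Let $(x_0,y)$ be random, with $\|x_0\|\le B$ and $\langle x_0,\psi\rangle=y\in\{\pm1\}$. Let $\zeta\in\psi^\perp$ be independent of $(x_0,y)$ and symmetric about $0$. Suppose that $s(v)=\mathbb E\langle\zeta,v\rangle^2$ satisfies
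$$s(v)\succeq\pi_0\|\Pi v\|^2,\qquad \mathbb E\langle\zeta,v\rangle^{2j}\preceq K s(v)^j\quad(1\le j\le r).$$
Then $x=x_0+\lambda B\zeta$ is certifiably $(C,k)$-hypercontractive.

*Proof.* Put $\alpha=\langle v,\psi\rangle/d$ and $w=\lambda B\,\Pi v$. Both are linear in $v$. We have $\langle x,v\rangle=a+b$, where
$$a=\alpha y+\langle\zeta,w\rangle,\qquad b=\frac{\langle x_0,w\rangle}{\lambda B}.$$
Write $s=s(w)$ and $\sigma=\mathbb Ea^2=\alpha^2+s$. By the symmetry of $\zeta$,
$$\mathbb Ea^{2r}=\sum_{j=0}^r\binom{2r}{2j}\alpha^{2r-2j}\,\mathbb E\langle\zeta,w\rangle^{2j}\preceq4^rK\sigma^r .$$
For $r=2$, since $K\geq 3$, the same expansion gives the better bound
$$\mathbb Ea^4\preceq\alpha^4+6\alpha^2s+Ks^2\preceq K\sigma^2.$$
In either case $\mathbb Ea^k\preceq K'\sigma^r$ for a constant $K'<C^r$. Also $b^2\preceq\|w\|^2/\lambda^2\preceq\sigma/(\pi_0\lambda^2)$.

For $\gamma\in(0,1)$, the following inequalities hold for all real $a,b$, and so they have sum-of-squares proofs by Fact 2.1(1):
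$$(a+b)^k\preceq(1-\gamma)^{1-k}a^k+\gamma^{1-k}b^k,\qquad (a+b)^2\succeq(1-\gamma)a^2-b^2/\gamma .$$
Taking expectations,
$$\mathbb E\langle x,v\rangle^k\preceq\Big(\frac{K'}{(1-\gamma)^{k-1}}+\frac{\gamma^{1-k}}{(\pi_0\lambda^2)^r}\Big)\sigma^r,\qquad 
\mathbb E\langle x,v\rangle^2\succeq\Big(1-\gamma-\frac1{\gamma\pi_0\lambda^2}\Big)\sigma .$$
Choose $\gamma$ small and then $\lambda$ large, and apply Fact 2.1(2). ∎

### 3.3 The Masking Lemma

The *mask with parameters $(q,\delta)$* is the random vector $\zeta$ that equals $0$ with probability $1-\delta$, and otherwise equals $z$ times an independent uniform sign.

**Lemma 3.3 (Masking).** Let $\eta,k,C$ be as in Theorem 1.3. There are constants $q,\delta,\lambda$, $\tau_0>0$ and $\eta'<\eta$ such that the following holds for every odd $m\geq3$ and every quadratic phase $\psi$ on $\mathbb F_q^m$.

Let $(x_0,y)\in\mathbb R^d\times\{\pm1\}$ be random, with $\|x_0\|\le B$ and $\Pr[\langle x_0,\psi\rangle\ne y]\le\tau_0$. Let $\zeta$ be an independent mask. Let $\mathcal P$ be the law of $(x_0+\lambda B\zeta,\,y)$, and let $\mathcal D$ be its law conditioned on
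$$\langle x_0,\psi\rangle=y\quad\text{and}\quad\langle\zeta,\psi\rangle=0 .$$
Then $\mathcal D$ is realizable and certifiably $(C,k)$-hypercontractive, and $\mathcal P$ is an $\eta'$-contamination of $\mathcal D$.

*Proof.* We will choose $q$ and a dyadic rational $\delta\le1$ with $\delta/q<\eta$. Set $\tau_0=(\eta-\delta/q)/2$ and $\eta'=\delta/q+\tau_0$. By Lemma 3.1(1), the conditioning event has probability at least $1-\eta'$. So $\mathcal P$ is an $\eta'$-contamination of $\mathcal D$. Under $\mathcal D$ we have $y=\langle x,\psi\rangle$.

After conditioning, $\zeta$ is still symmetric and independent of $(x_0,y)$. It is nonzero with probability
$$\pi=\frac{\delta(1-\theta)}{1-\delta\theta}\ge\frac\delta2 .$$
By Lemma 3.1(2), its second moment form $s(v)$ is a multiple of $\|\Pi v\|^2$, and $s(v)\succeq\pi\|\Pi v\|^2$. By Lemma 3.1(3), applied to $\Pi v$,
$$\mathbb E\langle\zeta,v\rangle^{2j}\preceq\frac{\pi L_j}{1-\theta}\|\Pi v\|^{2j}\preceq K_j\,s(v)^j,\qquad K_j=\frac{L_j}{(1-\theta)\pi^{j-1}} .$$
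It remains to bound $K_j$ so that Lemma 3.2 applies with $\pi_0=\delta/2$.

*Case (a).* Let $q\ge4$ be the power of two with $q\le1/\eta<2q$. The quantity $K_2=\frac{(q+1)(1-\delta\theta)}{\delta(1-\theta)^2}$ increases with $\theta$, and $\theta\le1/q$. Hence
$$K_2\le\frac{q(q+1)}{(q-1)^2}\Big(\frac q\delta-1\Big).$$
As $\delta$ increases to $q\eta\le 1$, the right side tends to
$$\Big(1+\frac{3q-1}{(q-1)^2}\Big)\Big(\frac1\eta-1\Big)\le\frac1\eta-1+\frac{(3q-1)(2q-1)}{(q-1)^2}\le\frac1\eta+\frac{68}9 .$$
So for $\delta$ close enough to $q\eta$, we may take $K=1/\eta+7.9<C^2$.

*Case (b).* Let $q=2$ and $r=k/2$, and let $\delta\in[\eta,2\eta)$ be a power of two. Then $L_j\le2^{j^2-1}$, $\theta\le1/2$ and $\pi\ge\eta/2$. So we may take $K=2^{r^2}(2/\eta)^{r-1}$. Indeed,
$$4^rK<2^{r^2+3r}\eta^{1-r}\le C^r. \qquad ∎$$

## 4 Computational Limits of Outlier-Robust Regression

We now prove Theorem 1.3. Let $n=\nu^2$, and view the LPN vectors $S$ and $A$ as $\nu\times\nu$ matrices with rows $S_i$ and $A_i$. Call $S$ *typical* if none of its rows is zero. A uniform $S$ is typical with probability $1-o(1)$.

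### 4.1 Encoding a Parity in a Quadratic Phase

**Lemma 4.1.** Fix $\rho<1/2$, $\tau\in(0,1)$ and a power of two $q$. There are an odd constant $j$, an odd $m=\Theta(n^{3/4})$, quadratic forms $Q_S$ on $\mathbb F_q^m$, and a map
$$\phi:(\mathbb F_2^n)^j\times\{\pm1\}^j\to\mathbb Q^d,\qquad d=q^m,$$
with the following properties.

1. The map $\phi$ and a bound $B\ge\max\|\phi\|$ are computable in time $\mathrm{poly}(d)$ without knowledge of $S$.
2. Let $(A^1,y_1),\dots,(A^j,y_j)$ be LPN samples with a typical secret $S$. Let $y$ be an independent uniform sign, and set
$$x_0=\phi(A^1,\dots,A^j,\ yy_1,\dots,yy_j).$$
Then $\langle x_0,\psi_{Q_S}\rangle=y$ with probability at least $1-\tau$.

If $\rho=0$, we may take $j=1$.

*Proof.* Choose $j$ so that the majority of $j$ independent noise signs is $+1$ with probability at least $1-\tau/2$. Let $t=\lceil\sqrt{2\nu\ln(4j/\tau)}\rceil$. By interpolation, there is a rational polynomial $p$ of degree at most $t$ with $p(W)=(-1)^W$ for all integers $W$ satisfying $|W-\nu/2|\le t/2$.

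Put $b_{a,i}=(-1)^{\langle A^a_i,S_i\rangle}$, $W_a=\sum_{i}(1-b_{a,i})/2$ and $g_a=yy_a$. For typical $S$, the $b_{a,i}$ are independent uniform signs. By Hoeffding's inequality, with probability at least $1-\tau/2$ we have $p(W_a)=(-1)^{\langle A^a,S\rangle}$ for all $a$. In that event, $g_ap(W_a)$ equals $y$ times the $a$-th noise sign.

Let $\mathrm{Maj}$ be the multilinear polynomial that computes the majority of $j$ signs. With probability at least $1-\tau$,
$$y=\mathrm{Maj}\big(g_1p(W_1),\dots,g_jp(W_j)\big)=\sum_{J}c_J(g)\prod_{(a,i)\in J}b_{a,i}.$$
The last expression is the multilinear expansion in the signs $b_{a,i}$. The sets $J\subseteq[j]\times[\nu]$ have size at most $T=jt$. The coefficients $c_J(g)$ do not depend on $S$, and they can be computed in time $\nu^{O(T)}$.

Let $m=2T\nu+1$. Write a point of $\mathbb F_q^m$ as $T$ pairs $(\xi_l,\xi'_l)\in\mathbb F_q^\nu\times\mathbb F_q^\nu$, followed by one unused coordinate. Fix $\omega\in\mathbb F_q$ of trace $1$, and define
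$$Q_S=\omega\sum_{l=1}^T\xi_l^\top S\,\xi'_l .$$
Let $u_J\in\mathbb F_q^m$ list the pairs $(e_i,A^a_i)$ for $(a,i)\in J$, padded with zeros. Here $e_i$ is the $i$-th standard basis vector. Then
$$\psi_{Q_S}(u_J)=\prod_{(a,i)\in J}b_{a,i}.$$
So we may take $\phi=\sum_Jc_J(g)\,\mathbf e_{u_J}$, where $\mathbf e_u$ is the standard basis of $\mathbb R^d$, and $B=\max_g\sum_J|c_J(g)|$. ∎

### 4.2 Proof of Theorem 1.3

Take the constants from Lemma 3.3, and apply Lemma 4.1 with $\tau=\min\{\tau_0,\epsilon/8\}$. For each typical $S$ we obtain a valid input $\mathcal P_S$ with clean distribution $\mathcal D_S$. Its dimension is $d=2^{\Theta(n^{3/4})}$, and other dimensions are handled by padding with zeros. One sample from $\mathcal P_S$ can be generated from $j$ LPN samples in time $\mathrm{poly}(d)$.

We cannot sample from $\mathcal D_S$. We therefore first show that success on $\mathcal D_S$ can be detected without doing so. Clipping $h$ to $[-1,1]$ does not increase its error, so assume $|h|\le1$. For a fixed value of the mask, let
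$$\mathrm{cor}_S(\zeta)=\mathbb E_{(x_0,y)}\big[y\,h(x_0+\lambda B\zeta)\big],$$
where $(x_0,y)$ is drawn as in Lemma 4.1, with no conditioning.

Suppose $\mathrm{err}_{\mathcal D_S}(h)\le1-\epsilon$. Expanding the square gives $\mathbb E_{\mathcal D_S}[yh(x)]\ge\epsilon/2$. Dropping the conditioning on $(x_0,y)$ changes this expectation by at most $2\tau\le\epsilon/4$. So $\mathrm{cor}_S(\zeta)$ has mean at least $\epsilon/4$ conditioned on $\langle\zeta,\psi_{Q_S}\rangle=0$. That event has probability at least $1/2$, and $\mathrm{cor}_S\le1$. Therefore
$$\Pr_\zeta\big[\mathrm{cor}_S(\zeta)\ge\epsilon/8\big]\ge\epsilon/16. \tag{4.1}$$

**Polynomial-time learners.** Given a learner, we build a distinguisher for LPN.

1. Convert the given samples as above and run the learner to get $h$. Enforce the polynomial time bounds on both the learner and $h$.
2. Draw $O(1/\epsilon)$ masks. For each one, estimate $\mathbb E[y\,h(x_0+\lambda B\zeta)]$ to within $\epsilon/20$ from fresh samples.
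3. Accept if some estimate exceeds $\epsilon/16$.

Choose the constants so that Step 2 fails with probability at most $0.02$. On LPN samples, (4.1) shows that we accept with probability at least $2/3-0.02-o(1)$.

On uniformly labeled samples, the signs $yy_1,\dots,yy_j$ are independent of $y$, and hence $x_0$ is independent of $y$. All the correlations are then zero, and we accept with probability at most $0.02$. The running time is $\mathrm{poly}(d)=2^{O(n^{3/4})}$, which contradicts the LPN Assumption. Since $\eta'<\eta$, the same argument applies to learners for $\eta$-corrupted samples.

**Statistical query learners.** Such a learner submits functions $f(x,y)\in[-1,1]$ and receives $\mathbb E_{\mathcal P_S}f$ up to the tolerance. We use the Parseval argument of [BFJ+94]. Take $\rho=0$ and $j=1$. Then $x$ is a function of a triple $(A,g,\zeta)$ of independent variables whose law does not depend on $S$, and $y=g\cdot(-1)^{\langle A,S\rangle}$.

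Write $f=f_0(x)+yf_1(x)$. Then
$$\mathbb E_{\mathcal P_S}f=\mathbb Ef_0+\widehat F(S),\qquad F(A)=\mathbb E_{g,\zeta}[gf_1(x)]\in[-1,1].$$
By Parseval's identity, $|\widehat F(S)|>2^{-n/4}$ for at most $2^{n/2}$ secrets. Fix the learner's coins and answer each query with $\mathbb Ef_0$. After $2^{n/4}$ queries, these answers are within tolerance $2^{-n/4}$ for all but $2^{3n/4}$ secrets.

The output $h$ does not depend on $S$. Parseval's identity also gives $\sum_S\mathbb E_\zeta\,\mathrm{cor}_S(\zeta)^2\le1$, so (4.1) holds for at most $1024/\epsilon^3$ secrets. Thus the learner succeeds on a random secret with probability $o(1)$. Since $n=\Theta(\log^{4/3}d)$, the theorem follows. ∎

### 4.3 Adversaries That Replace Points

An adversary who replaces points can hide a second mask, which is allowed to depend on the secret.

**Proposition 4.2.** Fix $\eta\le1/4$, $\epsilon>0$ and $C^2\ge3/(4\eta)+6$. Under the LPN Assumption, no polynomial-time learner achieves error $1-\eta-\epsilon$ with probability $2/3$ from $\eta$-corrupted samples of realizable, certifiably $(C,4)$-hypercontractive distributions on $\mathbb R^d\times\{\pm1\}$.

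*Proof.* Run the construction of case (a) with a rate $\eta_1$ slightly below $\eta$, and put $K=1/\eta_1+8$. Under $\mathcal D_S$, the mask has second moment form $s$ and fourth moment form $\preceq Ks^2$.

Define $\mathcal D'_S$ in the same way as $\mathcal D_S$, except that with probability $\eta_1$ the mask is replaced by a centered Gaussian in $\psi_{Q_S}^\perp$ with second moment form $Ks/3$. Let $Z=1-\eta_1+\eta_1K/3$. The new mask has second moment form $Zs$, and its fourth moment form is
$$\preceq\big((1-\eta_1)K+\eta_1K^2/3\big)s^2=\frac KZ\,(Zs)^2 .$$
For $\eta_1$ close enough to $\eta$,
$$\frac KZ=\frac{1/\eta_1+8}{4/3+5\eta_1/3}<C^2.$$
By Lemma 3.2, $\mathcal D'_S$ is certifiably $(C,4)$-hypercontractive once $\lambda$ is a large enough constant. It is also realizable.

Write $\mathcal P_S=(1-\eta_1)\mathcal D_S+\eta_1\mathcal N$. Replacing the points with Gaussian masks by draws from $\mathcal N$ turns a sample from $\mathcal D'_S$ into a sample from $\mathcal P_S$. With high probability, this changes at most an $\eta$ fraction of the points. Finally, $\mathrm{err}_{\mathcal D'_S}(h)\ge(1-\eta)\,\mathrm{err}_{\mathcal D_S}(h)$. So the learner achieves $\mathrm{err}_{\mathcal D_S}(h)\le1-\epsilon$, which Section 4.2 rules out. ∎

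## 5 Algorithms Below the Threshold

Throughout this section, the input is $(x_1,y_1),\dots,(x_N,y_N)$, with labels clipped to $[-1,1]$.

### 5.1 The Realizable Case

*Proof of Proposition 1.4.* Consider contamination first. Choose $\eta_1>\eta$ and $\gamma\le\epsilon/8$ so that $C_1=(1+\gamma)C$ and $u=\eta_1/(1-\eta_1)$ satisfy $C_1^2u<1$. With high probability, the set $G$ of clean indices has size at least $(1-\eta_1)N$.

Find a degree-$6$ pseudo-expectation $\tilde{\mathbb E}$, as defined in [KKM18, Section 4], that satisfies
$$w_i^2=w_i,\qquad w_i(y_i-\langle\ell,x_i\rangle)=0,\qquad \sum_iw_i\ge(1-\eta_1)N .$$
The target $\ell^*$ and the indicator of $G$ show that this system is feasible. Output $\hat\ell_1$, where $\hat\ell=\tilde{\mathbb E}\ell$.

Apply Lemma 2.3 to the clean points to get vectors $\bar x_i$ for $i\in G$. Put $\Delta_i=\langle\ell-\ell^*,\bar x_i\rangle$ and $\sigma=\mathbb E_{i\in G}\Delta_i^2$. The constraints imply $w_i\Delta_i=0$ and $\mathbb E_{i\in G}(1-w_i)\le u$. Also $\mathbb E_{i\in G}\Delta_i^4\preceq C_1^2\sigma^2$. Hence
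$$\begin{aligned}
0&\le\tilde{\mathbb E}\ \mathbb E_{i\in G}\big(\Delta_i^2-C_1^2(1-w_i)\sigma\big)^2\\
&=\tilde{\mathbb E}\Big[\mathbb E_{i\in G}\Delta_i^4-2C_1^2\sigma^2+C_1^4\sigma^2\,\mathbb E_{i\in G}(1-w_i)\Big]\\
&\le-C_1^2(1-C_1^2u)\,\tilde{\mathbb E}\sigma^2 .
\end{aligned}$$
So $\tilde{\mathbb E}\sigma^2=0$, and Cauchy–Schwarz gives $\tilde{\mathbb E}\Delta_i=0$ for all $i\in G$. Thus $\hat\ell$ fits all but a $\gamma$ fraction of the clean points. Fact 2.2 now gives $\mathrm{err}_{\mathcal D}(\hat\ell_1)\le\epsilon$.

For corrupted samples, take $\eta_1=\eta$ and let $G$ index the whole original sample. In the analysis, replace $w_i$ by $0$ at the corrupted indices. The same proof applies with $u=2\eta$. ∎

### 5.2 Arbitrary Bounded Labels

We now give the algorithm for Theorem 1.5. Since constant factors in $\eta$ do not matter here, it suffices to treat corrupted samples. For weights $w\in[0,1]^N$, let $\mu_w$ be the measure with mass $w_i/N$ at $(x_i,y_i)$, and let $\sigma_w(v)=\int\langle x,v\rangle^2d\mu_w$.

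> **Algorithm 5.1.**
>
> **Given:** An $\eta$-corrupted sample, and the parameters $C$ and $k$.
>
> **Operation:**
>
> 1. Set $w_i=1$ for all $i$.
> 2. Restrict $v$ to the span of $\{x_i:w_i>0\}$. Consider linear functionals $\Lambda$ on degree-$k$ forms in $v$ that are nonnegative on squares and satisfy $\Lambda(\sigma_w^{k/2})\le1$. Find one that maximizes $\frac1N\sum_iw_it_i$, where $t_i=\Lambda(\langle x_i,v\rangle^k)$.
> 3. If the maximum exceeds $3(4C)^{k/2}$, multiply each $w_i$ by $1-t_i/\max_{j:w_j>0}t_j$ and return to Step 2.
> 4. Let $\Phi(t)=\int_0^t[s]_2\,ds$. Find $\hat\ell$ minimizing $\int\big(\Phi(\langle\ell,x\rangle)-y\langle\ell,x\rangle\big)\,d\mu_w$, and output $\hat\ell_1$.

Step 2 is a semidefinite program of size $d^{O(k)}$. Each update sets a new weight to zero, so there are at most $N$ updates. Step 4 can be written as a convex quadratic program. Its minimum is attained because $\Phi(t)-yt\to\infty$ as $|t|\to\infty$. At the minimum, $h=\hat\ell_2$ satisfies
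$$\int(h(x)-y)\,x\,d\mu_w=0. \tag{5.1}$$

### 5.3 Analysis of the Algorithm

Let $X$ be the uncorrupted sample. Apply Lemma 2.3 with $\gamma=\min\{\eta,\epsilon\}$, and let $\widehat{\mathcal D}$ be uniform on $\bar X$. It is certifiably $(2C,k)$-hypercontractive.

Call an index *good* if the input and $\bar X$ agree there, and *bad* otherwise. At most $2\eta N$ indices are bad. Let $\mu^{\rm g}$ be the part of $\mu_w$ on good indices, and define nonnegative measures $\alpha,\alpha'$ by
$$\widehat{\mathcal D}=\mu^{\rm g}+\alpha,\qquad\mu_w=\mu^{\rm g}+\alpha'.$$
We assume that $\beta=C\eta^{1-2/k}\le 168^{-2}$.

**Lemma 5.2 (Filtering).** When Step 4 is reached, $\alpha$ has mass at most $4\eta$ and $\alpha'$ has mass at most $2\eta$. Moreover, $\int\langle x,v\rangle^kd\mu_w\le(8C\sigma_w(v))^{k/2}$ for all $v$.

*Proof.* We show by induction that good indices lose no more total weight than bad ones. This implies the bound on the mass of $\alpha$. The bound for $\alpha'$ always holds.

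Let $\sigma(v)=\mathbb E_{\widehat{\mathcal D}}\langle x,v\rangle^2$. By the inductive hypothesis and Hölder's inequality,
$$\int\langle x,v\rangle^2d\alpha\le(4\eta)^{1-2/k}\cdot2C\sigma(v)\le8\beta\,\sigma(v). \tag{5.2}$$
So $\sigma\preceq2\sigma_w$, and therefore
$$\int\langle x,v\rangle^kd\mu^{\rm g}\preceq(2C\sigma)^{k/2}\preceq(4C\sigma_w)^{k/2}.$$
Whenever Step 3 makes an update, good indices thus account for at most a third of $\sum_iw_it_i$. This completes the induction.

At termination, take $\Lambda$ to be evaluation at a vector with $\sigma_w(v)=1$. The moment bound follows because $3(4C)^{k/2}\le(8C)^{k/2}$. ∎

**Lemma 5.3 (Bounding the optimization error).** For every $\ell\in\mathbb R^d$,
$$\mathrm{err}_{\widehat{\mathcal D}}(\hat\ell_1)\le\mathrm{err}_{\widehat{\mathcal D}}(\ell)+O(\beta\eta).$$

*Proof.* Since $|y|\le 1$, it suffices to bound the error of $h=\hat\ell_2$. Put
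$$\Delta=\langle\hat\ell-\ell,x\rangle,\qquad o=\langle\hat\ell,x\rangle-h(x),\qquad s^2=\mathbb E_{\widehat{\mathcal D}}\Delta^2 .$$
If $o\ne0$, then $h=2\,\mathrm{sign}(o)$. So $(h-y)o\ge|o|$ always holds, which is the reason for clipping at $2$ in Step 4. Pointwise,
$$\begin{aligned}
(h-y)^2-(\langle\ell,x\rangle-y)^2&=2(h-y)(\Delta-o)-(\Delta-o)^2\\
&\le2(h-y)\Delta-\big(2|o|+(\Delta-o)^2\big)\\
&\le2(h-y)\Delta-\frac{\Delta^2}{1+|\Delta|}.
\end{aligned}\tag{5.3}$$
For the last step, note that the minimum of $2|o|+(\Delta-o)^2$ over $o$ is $\Delta^2$ if $|\Delta|\le1$, and is $2|\Delta|-1$ otherwise.

We bound the first term using (5.1). By (5.2), $\int\Delta^2d\alpha\le8\beta s^2$. By Lemma 5.2 and Hölder's inequality,
$$\int\Delta^2d\alpha'\le16\beta\Big(s^2+\int\Delta^2d\alpha'\Big),$$
so $\int\Delta^2d\alpha'\le32\beta s^2$. Since $|h-y|\le3$, Cauchy–Schwarz gives
$$\mathbb E_{\widehat{\mathcal D}}(h-y)\Delta=\int(h-y)\Delta\,d\alpha-\int(h-y)\Delta\,d\alpha'\le42\sqrt{\beta\eta}\,s .$$

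For the second term, interpolate between the second and $k$-th moments. Since $2\beta\le1$,
$$\mathbb E_{\widehat{\mathcal D}}|\Delta|^3\le(2C)^{k/(2k-4)}s^3\le s^3/\sqrt\eta .$$
Cauchy–Schwarz gives $s^4\le\mathbb E\frac{\Delta^2}{1+|\Delta|}\cdot\mathbb E(\Delta^2+|\Delta|^3)$. Taking expectations in (5.3), we obtain
$$\mathrm{err}_{\widehat{\mathcal D}}(h)-\mathrm{err}_{\widehat{\mathcal D}}(\ell)\le84\sqrt{\beta\eta}\,s-\frac{s^2}{1+s/\sqrt\eta}.$$
If $s\le\sqrt\eta$, the right side is at most $84\sqrt{\beta\eta}\,s-s^2/2\le 84^2\beta\eta/2$. Otherwise it is at most $s\sqrt\eta\,(84\sqrt\beta-1/2)\le0$. ∎

**Bounding the generalization error.** Let $\ell^*$ be optimal for $\mathcal D$. It is an orthogonal projection of $y$, so $\mathbb E\langle\ell^*,x\rangle^2\le1$. Hypercontractivity then gives $\mathbb E(y-\langle\ell^*,x\rangle)^4\le8(1+C^2)$. By Chebyshev's inequality, with probability $1-\epsilon$,
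$$\mathrm{err}_{\widehat{\mathcal D}}(\ell^*)\le\mathrm{err}_X(\ell^*)\le\mathrm{opt}(\mathcal D)+\epsilon.$$
By Fact 2.2, with probability $1-\epsilon$,
$$\mathrm{err}_{\mathcal D}(\hat\ell_1)\le\mathrm{err}_X(\hat\ell_1)+\epsilon\le\mathrm{err}_{\widehat{\mathcal D}}(\hat\ell_1)+5\epsilon.$$
Combining these bounds with Lemma 5.3 and rescaling $\epsilon$ proves the algorithmic part of Theorem 1.5.

## 6 Statistical Limits

Two short arguments complete the proof of Theorem 1.5. The first is folklore. It shows that the instances of Theorem 1.3 are statistically easy, and it supplies the upper bound when $\beta>c$.

**Lemma 6.1.** Let $\mathcal D$ be any distribution on $\mathbb R^d\times[-1,1]$. Minimizing the empirical error of $\ell_1$, to within $\epsilon/2$, on an $\eta$-corrupted sample of size $\mathrm{poly}(d,1/\epsilon)$ gives excess error at most $8\eta+\epsilon$ with probability $1-\epsilon$.

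*Proof.* The loss of $\ell_1$ lies in $[0,4]$, so corruption changes each empirical error by at most $4\eta$. Apply Fact 2.2, and use $\mathrm{err}_{\mathcal D}(\ell^*_1)\le\mathrm{opt}(\mathcal D)$. ∎

**Lemma 6.2.** Let $C\ge2$. For every learner, there is a certifiably $(C,k)$-hypercontractive distribution on $\mathbb R\times[-1,1]$, and an $\eta$-contamination of it, on which the learner has excess error at least $\frac13\eta\min\{1,\beta\}$ with probability at least $1/2$.

*Proof.* Let $H=\sqrt{C/2}\,\eta^{-1/k}$. Let $\mathcal D_\pm$ put mass $1-\eta$ on $(1,0)$ and mass $\eta$ on $(H,\pm1)$. Then $\mathbb Ex^2\ge1$ and $\mathbb Ex^k\le1+(C/2)^{k/2}\le C^{k/2}$. In one dimension, this inequality is already a certificate.

The distribution $(1-\eta)\mathcal D_++\eta\big((1-\eta)\delta_{(H,-1)}+\eta\,\delta_{(1,0)}\big)$ is symmetric in the sign of $y$. So it is an $\eta$-contamination of both $\mathcal D_+$ and $\mathcal D_-$. Every $h$ has error at least $\eta$ on one of the two. On the other hand, $\eta H^2=\beta/2$, so
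$$\mathrm{opt}(\mathcal D_\pm)=\eta-\frac{\eta^2H^2}{1-\eta+\eta H^2}\le\eta-\frac{\eta\beta}{2+\beta}.\qquad ∎$$

**Remark 6.3.** Linear hypotheses cannot achieve the rate in Theorem 1.5. This follows from a two-point example in the style of [BP21]. The distribution with mass $1-\eta$ on $(1,1)$ and mass $\eta$ on $(H,0)$ is an $\eta$-contamination both of itself and of the point mass at $(1,1)$. For $\beta\le1$, the optimal slopes of these two distributions differ by $\Omega(\beta)$. So every linear function has excess error $\Omega(\beta^2)=\Omega(C^2\eta^{2-4/k})$ on one of them.
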